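# Efficiency limits of smooth single-run consensus for Empirical Bayes estimation of arrival rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monitors that estimate Poisson arrival rates drawn from a Gamma prior with known shape $a$ and unknown scale $b$, with local sample sizes between $1$ and $\kappa$. Coluccia and Notarstefano estimate $b$ by one run of push-sum consensus on two scalar states. We determine how far this architecture can be improved, allowing any fixed finite-variance initialization and any differentiable, Fisher-consistent read-out. Performance is the asymptotic efficiency relative to the Cramér–Rao bound, in the worst case over $b>0$ and over the distribution of sample sizes.

The original estimator has efficiency $4\kappa/(1+\kappa)^2$. The best efficiency with two states tends to $\max\{0,1-2/a\}$ as $\kappa\to\infty$. For $a>2$ a closed-form estimator guarantees this value for every $\kappa$, while for $a<2$ the optimum has order $\kappa^{-(2-a)/(6-a)}$. The threshold persists with more states. For small $\varepsilon$, $L=\log(1/\varepsilon)$ and $\kappa\ge L^2$, the number of states needed for efficiency $1-\varepsilon$ has order $L\log\kappa$ if $a<2$, and $L\min\{L,\log\kappa\}$ if $a>2$.

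**Index terms:** distributed estimation, Empirical Bayes, push-sum, asymptotic efficiency, lower bounds.

## I. Introduction

Counts of packets, vehicles or particles are commonly modelled as Poisson, with a rate that changes from one monitoring point to the next. A monitor with few measurements can sharpen its estimate by learning from the network how the rates are distributed.

Coluccia and Notarstefano [1] developed this idea for a Gamma prior with known shape $a$ and unknown scale $b$. They compute the Maximum Likelihood (ML) estimate of $b$ by distributed optimization. They also propose an *ad-hoc* estimator, in which each node initializes two numbers, runs push-sum consensus [2], [3] once, and takes a ratio. This scheme needs no step size and no restart.

In their analysis the two resulting rate estimators have the same limiting error as the network grows. That limit is the error of the Bayes rule with $b$ known. How many nodes are needed to approach it depends on the efficiency with which $b$ is estimated. We ask how much efficiency one consensus run can guarantee.

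One-shot aggregation has been studied from several directions. Liu and Ihler [4] quantify the information lost by combining local ML estimates, and sample-size weighting is examined in [5]. Both concern growing local samples, whereas our nodes may hold a single measurement. Lower bounds such as [6] count transmitted bits, rather than the dimension of a summed statistic. Huggins, Adams and Broderick [7] construct polynomial approximate sufficient statistics, with guarantees over bounded ranges of the predictor.

Closed-form estimators based on Stein identities are developed in [8] and, for identically distributed negative binomial data, by Nik and Weiß [9]. We borrow that device. To our knowledge, the best efficiency attainable with a given number of consensus states and unequal sample sizes has not been determined.

The paper makes two contributions. First, we solve the two-state problem for large maximal sample size $\kappa$. For $a>2$, changing only the initialization of the algorithm in [1] guarantees efficiency $1-2/a$ for all sample sizes and all $b$. No two-state estimator with a differentiable, Fisher-consistent read-out guarantees a larger constant for all $\kappa$. For $a\le2$ no positive constant is possible, and for $a<2$ we find the exact order of decay.

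Second, within the same class we determine, up to constant factors, the number of states needed for nearly full efficiency when $a\ne2$ and $\kappa$ is not too small. This number stays bounded as $\kappa\to\infty$ if and only if $a>2$. The obstruction comes from nodes that observe no arrivals.

Section II sets up the problem and Section III constructs estimators. Section IV gives the performance limits, and Section V evaluates the scenario of [1]. Most proofs are in the Appendix.

## II. Monitoring network and single-run estimation problem

Node $i\in\{1,\dots,N\}$ collects $n_i\in\{1,\dots,\kappa\}$ measurements with total count $\sigma_i$. The rates $\lambda_i$ are i.i.d. $\mathrm{Gamma}(a,b)$, and $\sigma_i\mid\lambda_i\sim\mathrm{Poisson}(n_i\lambda_i)$ independently.

For a node with sample size $n$ we always write
$$x=nb,\qquad p=\frac{x}{1+x},\qquad q=\frac1{1+x}.$$
Its count $\sigma$ has the negative binomial law
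$$\pi_x(k)=\frac{\Gamma(a+k)}{\Gamma(a)\,k!}\,p^kq^a,\qquad k\ge0. \tag{1}$$
We denote expectation under (1) by $\mathrm E_x$, and by $\mathrm E_x^{(j)}$ when $a$ is replaced by $a+j$. The score and Fisher information for $\log b$ are
$$S_x(k)=q\,(k-ax),\qquad I(x)=ap.$$
The Cramér–Rao bound is therefore $b^2/\sum_iI(n_ib)$.

Call $u$ *moderate* if $u\in L^2(\pi_x)$ for every $x>0$, or equivalently if $u(k)=O(t^k)$ for every $t>1$. For such $u$, termwise differentiation gives
$$x\,\partial_x\mathrm E_x[u]=\mathrm E_x[uS_x]. \tag{2}$$

Each node stores $z_i(t)\in\mathbb R^D$ and iterates
$$z_i(0)=h(n_i,\sigma_i),\qquad z_i(t+1)=\sum_j w_{ij}(t)z_j(t). \tag{3}$$
As in [1], the directed communication graphs are uniformly jointly strongly connected. The weight matrices are column stochastic, with positive diagonals and nonzero entries bounded away from zero.

Then $z_i(t)=\sum_j\phi_{ij}(t)z_j(0)$ for nonnegative coefficients $\phi_{ij}(t)$. Moreover $z_i(t)/\sum_j\phi_{ij}(t)$ converges exponentially to the average of the initial states [3]. Each node thus learns their sum up to a positive factor, and outputs
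$$\hat b=\Psi\Big(\sum_ih(n_i,\sigma_i)\Big).$$

A *design* is a probability vector $\nu$ on $\{1,\dots,\kappa\}$, giving the proportions of the sample sizes. The nodes do not know it.

**Definition II.1.** A *$D$-state estimator* is a pair of maps $h:\{1,\dots,\kappa\}\times\mathbb Z_{\ge0}\to\mathbb R^D$ and $\Psi:\mathbb R^D\to\mathbb R$, with $\Psi$ measurable, such that:

1. each component of $h(n,\cdot)$ is moderate;
2. $\Psi(tz)=\Psi(z)$ for $t>0$;
3. for every design $\nu$ and every $b>0$, $\Psi$ is differentiable at $\mu=\sum_n\nu_n\mathrm E_{nb}[h(n,\sigma)]$ and $\Psi(\mu)=b$.

Both maps may depend on $a$ and $\kappa$.

If $N\nu_n+O(1)$ nodes have sample size $n$, the delta method shows that $\sqrt N(\hat b-b)$ is asymptotically centred normal with variance
$$v=\sum_n\nu_n\mathrm{VAR}_{nb}\big[\nabla\Psi(\mu)^Th(n,\sigma)\big].$$
The *efficiency* is
$$\mathrm{eff}(\nu,b)=\frac{b^2}{v\sum_n\nu_nI(nb)}, \tag{4}$$
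and the *worst-case efficiency* is its infimum over $\nu$ and $b>0$. We study two quantities:

- $R_D(\kappa)$, the supremum of the worst-case efficiency over $D$-state estimators;
- $D^*(\varepsilon,\kappa)$, the least $D$ for which some estimator has worst-case efficiency at least $1-\varepsilon$.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $a$.

The Empirical Bayes rate estimate is $\hat\lambda_j=(a+\sigma_j)\hat b/(1+n_j\hat b)$. It differs from the Bayes rule $\lambda_j^*$, which uses the true $b$, by
$$\hat\lambda_j-\lambda_j^*=\frac{(a+\sigma_j)(\hat b-b)}{(1+n_jb)(1+n_j\hat b)}.$$
Hence the limit law of $\sqrt N(\hat\lambda_j-\lambda_j^*)$ has variance inversely proportional to (4).

**Remark II.2.** Condition 2 costs at most one state, since a constant component of $h$ recovers all the averages. Some regularity of $\Psi$ is indispensable, because one real number can encode a whole data set. Protocols that restart from a pilot estimate, or inject gradients during the iteration, are outside the definition. Our lower bounds do not apply to them.

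## III. Distributed estimation via a Stein identity

### A. A family of ratio estimators

For moderate $f$, define the negative binomial Stein operator (compare [9])
$$T_xf(k)=(1+x)\,kf(k-1)-x(a+k)f(k),$$
where the first term is zero at $k=0$. Applied to the constant $q$, it gives $T_xq=S_x$.

Let $\Delta\varphi(k)=\varphi(k+1)-\varphi(k)$. The relation $(k+1)\pi_x(k+1)=p(a+k)\pi_x(k)$ gives, for moderate $\varphi$,
$$\mathrm E_x[\varphi\,T_xf]=(1+x)\sum_{k\ge1}\pi_x(k)\,kf(k-1)\Delta\varphi(k-1)=ax(1+x)\,\mathrm E^{(1)}_x[f\Delta\varphi]. \tag{5}$$
In particular $\mathrm E_x[T_xf]=0$.

Direct computation shows that $\Delta T_xf=f+T_x^{(1)}\Delta f$, where $T_x^{(1)}$ is the operator with shape $a+1$. Applying (5) with shapes $a$ and $a+1$ yields
$$\begin{aligned}
A_x(f)&:=\frac{\mathrm E_x[S_xT_xf]}{I(x)}=(1+x)\mathrm E_x^{(1)}[f],\\
\|f\|_x^2&:=\frac{\mathrm E_x[(T_xf)^2]}{I(x)}=(1+x)^2\Big(\mathrm E_x^{(1)}[f^2]+(a+1)x(1+x)\mathrm E_x^{(2)}[(\Delta f)^2]\Big).
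\end{aligned} \tag{6}$$

**Lemma III.1.** Let $f_1,\dots,f_d$ be bounded functions of $(n,k)$ whose span contains an everywhere positive function. Let $c_1,\dots,c_d$ be continuous on $(0,\infty)$, and put $f_{n,b}=\sum_jc_j(b)f_j(n,\cdot)$. If $A_{nb}(f_{n,b})>0$ for all $n,b$, there is a $2d$-state estimator with
$$\mathrm{eff}(\nu,b)=\frac{\big(\sum_n\omega_nA_{nb}(f_{n,b})\big)^2}{\sum_n\omega_n\|f_{n,b}\|^2_{nb}},\qquad \omega_n=\frac{\nu_nI(nb)}{\sum_m\nu_mI(mb)}. \tag{7}$$
If $\|f_{n,b}-q\|_{nb}^2\le\varepsilon<1$ for all $n,b$, then $A_{nb}(f_{n,b})>0$ holds automatically and the worst-case efficiency is at least $1-\varepsilon$.

The proof is in Appendix A.

The ad-hoc estimator $\sum_i\sigma_i/(a\sum_in_i)$ of [1] corresponds to $d=1$ and $f\equiv1$. Here $A_x(f)=\|f\|_x=1+x$. By Kantorovich's inequality, which is attained on two points,
$$\min_\nu\mathrm{eff}(\nu,b)=\frac{4\rho}{(1+\rho)^2},\qquad \rho=\frac{1+\kappa b}{1+b}. \tag{8}$$
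Its worst-case efficiency is therefore $4\kappa/(1+\kappa)^2$.

### B. A two-state distributed estimator

The ideal weight $q$ depends on $b$, but a node can estimate it from its own count. For $a>2$, the choice $f(k)=1/(a+k)$ gives the following scheme.

> **Algorithm 1**
>
> *Initialization:* $\displaystyle s_i(0)=\frac{\sigma_i}{\sigma_i+a-1},\qquad \eta_i(0)=\frac{(a-1)n_i}{\sigma_i+a-1}$.
>
> *Iterate:* update $(s_i,\eta_i)$ by (3), and set
> $$\hat b_i(t)=\frac{s_i(t)}{\eta_i(t)},\qquad \hat\lambda_i(t)=\frac{(a+\sigma_i)\hat b_i(t)}{1+n_i\hat b_i(t)}.$$

The limit is a ratio of Mantel–Haenszel type [10]; see [11] for related negative binomial procedures. It is built on Haldane's unbiased estimator $\hat q=(a-1)/(a+\sigma-1)$ of $q$ [12].

**Proposition III.2.** For $a>2$ and every $\kappa$, the estimator computed by Algorithm 1 has worst-case efficiency at least $1-2/a$.

*Proof.* We have $T_xf=1-(1+x)\hat q$ and $A_x(f)=1/a$. We use the variance bound of Mikulski and Smith [13], which we verify for real $a>2$. Multiplying $\pi_x(k)$ by $\frac{(a-1)(a-2)}{(a+k-1)(a+k-2)}$ gives $q^2$ times the law with shape $a-2$. Hence, by Jensen's inequality,
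$$\mathrm{VAR}_x[\hat q]=\mathrm E_x\Big[\hat q^2-\hat q\,\frac{a-2}{a+\sigma-2}\Big]=\frac{q^2}{a-2}\,\mathrm E_x^{(-2)}\Big[\frac{\sigma}{a+\sigma-1}\Big]\le\frac{q^2p}{a-2}. \tag{9}$$
Thus $\|f\|_x^2\le1/(a(a-2))$, and (7) gives the claim. ∎

## IV. Limits on estimator performance

A general estimator may spend some states on learning the design and adapting to it. The first lemma shows that its states must nevertheless contain an approximation of the score that is valid for all sample sizes at once.

**Lemma IV.1.** Suppose a $D$-state estimator has worst-case efficiency at least $r>0$. Let $\mathcal V$ be the span of the components of $h$. For every $b>0$ there is $\psi_b\in\mathcal V$ such that, for every $n$ and with $x=nb$,
$$\mathrm E_x[\psi_b(n,\sigma)]=0,\qquad \mathrm E_x\big[(\psi_b(n,\sigma)-S_x)^2\big]\le(1-r)I(x). \tag{10}$$

The second lemma describes $\psi_b$ at small counts. Put
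$$\alpha(n,b)=\frac{\mathrm E_x[\psi_b(n,\sigma)S_x]}{I(x)},\qquad M(n,b)=-\frac{\psi_b(n,0)}{ax}.$$

**Lemma IV.2.** Under the same assumptions:

(i) $r/2\le\alpha\le2$, and $\mathrm E_x[\psi_b^2]\le(2\alpha-r)I(x)\le\alpha^2I(x)/r$.

(ii) $|q^aM-\alpha|\le\sqrt{2(a+1)\alpha x}$, and $|q^{a+1}\psi_b(n,1)-\alpha|\le2\sqrt{(a+1)\alpha x}$.

(iii) $|M-q|\le\sqrt{(1-r)(1+1/a)}\,(1+x)^{a/2-1}$.

(iv) The vectors $M(\cdot,b)\in\mathbb R^\kappa$, $b>0$, span a space of dimension at most $D-1$.

The proofs are in Appendices B and C. Parts (iii) and (iv) say that the kernel $1/(1+nb)$ must have a low-rank approximation. The permitted error decays with $nb$ when $a<2$ and grows when $a>2$. This is the source of the threshold below.

### A. Two states

**Theorem IV.3.** For every $a>0$,
$$\lim_{\kappa\to\infty}R_2(\kappa)=\max\{0,\,1-2/a\}.$$

The proof is in Appendix D. For $a>2$, Algorithm 1 therefore has the best possible guarantee among those that do not depend on $\kappa$. This holds even against two-state estimators designed separately for each $\kappa$.

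### B. A fixed number of states

**Theorem IV.4.** Let $0<a<2$ and $\theta=(2-a)/(6-a)$. For all $D\ge2$ and $\kappa\ge1$,
$$\kappa^{-\theta/\lfloor D/2\rfloor}\ \lesssim\ R_D(\kappa)\ \lesssim\ \kappa^{-\theta/(D-1)}.$$
In particular, $R_2(\kappa)\asymp\kappa^{-(2-a)/(6-a)}$.

The proof is in Appendix E. For an exponential prior, $a=1$, the order $\kappa^{-1}$ of the ad-hoc estimator can be improved to $\kappa^{-1/5}$ with two states, and no further.

### C. Nearly full efficiency

**Theorem IV.5.** For each $a>0$ there is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $L=\log(1/\varepsilon)$ and $\kappa\ge L^2$.

(i) If $a<2$, then $D^*(\varepsilon,\kappa)\asymp L\log\kappa$.

(ii) If $a>2$, then $D^*(\varepsilon,\kappa)\asymp L\min\{L,\log\kappa\}$.

(iii) If $a=2$, then $(\log\log\kappa)^2\lesssim D^*(\varepsilon,\kappa)\le C_\varepsilon(\log\log\kappa)^3$, where $C_\varepsilon$ depends only on $\varepsilon$.

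The proof is in Appendices F and G. We do not determine the exact order in the critical case (iii).

**Remark IV.6.** The order $L\log\kappa$ is familiar from low-rank approximation of Cauchy matrices [14]. It is attained here by states that are affine in the counts. Part (i) shows that nonlinear states save at most a constant factor when $a<2$. Part (ii) shows that they remove the dependence on $\kappa$ when $a>2$. In our construction, a positive count indicates the order of magnitude of $nb$, so distant scales can share the same states. The two bounds in (iii) adapt standard arguments for the approximate rank of triangular matrices; see [15].

## V. Numerical illustration

The simulations of [1] use $a=10$, $b=1$ and $\kappa=50$, with half of the nodes at each extreme sample size. The following efficiencies are evaluated from (7), (8) and Proposition III.2.

| Scenario ($a=10$, $\kappa=50$) | Ad-hoc estimator | Algorithm 1 |
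|---|---|---|
| Design of [1], $b=1$ | $0.688$ | $\ge0.8$ |
| Worst design, $b=1$ | $0.145$ | $\ge0.8$ |
| Worst design and worst $b$ | $0.077$ | $\ge0.8$ |

The ad-hoc variance and the Cramér–Rao bound both vanish as $N\to\infty$, but their ratio need not approach one. The advantage of Algorithm 1 is its uniform guarantee. In a homogeneous network the ad-hoc estimator is the ML estimator and remains preferable.

## VI. Conclusions

For smooth estimators computed by one consensus run, the worst-case cost of unequal sample sizes changes at prior shape $a=2$. Above this value, the optimal two-state guarantee that holds for all $\kappa$ is $1-2/a$, and order $\log^2(1/\varepsilon)$ states suffice for efficiency $1-\varepsilon$. Below it, any fixed number of states loses a power of $\kappa$. The exact exponent in Theorem IV.4 for $D\ge3$, and the exact order at $a=2$, remain open.

## Appendix

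### A. Proof of Lemma III.1

Use the $2d$ states
$$U_j=kf_j(n,k-1),\qquad W_j=n\big[(a+k)f_j(n,k)-U_j\big].$$
They satisfy $U_j-bW_j=T_{nb}f_j$ and $\mathrm E_x[U_j]=b\,\mathrm E_x[W_j]=I(x)A_x(f_j)$.

Write $\bar U_j,\bar W_j$ for the arguments of $\Psi$. Choose $\gamma_j$ with $\sum_j\gamma_jf_j>0$, and set
$$\tilde b=\frac{\sum_j\gamma_j\bar U_j}{\sum_j\gamma_j\bar W_j},\qquad \Psi=\frac{\sum_jc_j(\tilde b)\bar U_j}{\sum_jc_j(\tilde b)\bar W_j},$$
with $\Psi=1$ where this is undefined. This function is scale invariant. At $\mu$ both denominators are positive and $\tilde b=\Psi=b$. Near $\mu$,
$$\Psi-b=\sum_j\frac{c_j(\tilde b)}{\sum_lc_l(\tilde b)\bar W_l}\,(\bar U_j-b\bar W_j).$$
Each term is a continuous function times a linear form vanishing at $\mu$. Hence $\Psi$ is differentiable at $\mu$, and
$$\nabla\Psi(\mu)^Th(n,\cdot)=\frac{b\,T_{nb}f_{n,b}}{\sum_m\nu_mI(mb)A_{mb}(f_{m,b})}.$$
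This proves (7).

Finally, $\|f-q\|_x^2=\|f\|_x^2-2A_x(f)+1$. The last hypothesis thus gives $\|f_{n,b}\|_x^2\le2A_x(f_{n,b})-(1-\varepsilon)$, which implies positivity. If $\bar A$ is the $\omega$-average of $A_x(f_{n,b})$, the denominator of (7) is at most $2\bar A-(1-\varepsilon)\le\bar A^2/(1-\varepsilon)$. ∎

### B. Proof of Lemma IV.1

Fix $b$. Let $\mathcal V_b$ consist of the $\psi\in\mathcal V$ with $\mathrm E_{nb}[\psi(n,\sigma)]=0$ for every $n$. Define
$$F(\psi,\nu)=\sum_n\nu_n\Big(\mathrm E_{nb}[(\psi-S_{nb})^2]-(1-r)I(nb)\Big).$$

Suppose $\nu$ has full support, and put $\psi=b^{-1}\nabla\Psi(\mu)^Th$. The function $\Psi$ equals $b$ on every positive combination of the vectors $\mathrm E_{nb}[h(n,\sigma)]$. Differentiating in each coefficient shows that $\psi\in\mathcal V_b$.

Differentiating $\Psi(\mu)=b$ in $b$ and using (2) gives $\sum_n\nu_n\mathrm E_{nb}[\psi S_{nb}]=1$. With $V=\sum_n\nu_n\mathrm E_{nb}[\psi^2]=v/b^2$, we obtain from (4)
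$$F(\psi/V,\nu)=r\sum_n\nu_nI(nb)-1/V\le0.$$

The finite concave function $\nu\mapsto\inf_{\psi\in\mathcal V_b}F(\psi,\nu)$ is therefore nonpositive in the relative interior of the simplex. By concavity it is nonpositive on the boundary too.

The function $F$ is continuous, convex in $\psi$, and linear in $\nu$, which ranges over a compact set. The minimax theorem gives $\inf_\psi\max_\nu F\le0$. The infimum is attained because $\max_\nu F$ is coercive on the finite-dimensional space $\mathcal V_b$. A minimizer satisfies (10). ∎

### C. Proof of Lemma IV.2

Write $\psi=\psi_b(n,\cdot)$ and $I=I(x)$.

(i) Cauchy–Schwarz and (10) give $\alpha^2I\le\mathrm E_x[\psi^2]\le(2\alpha-r)I$. All the claims follow.

(ii) Since $\psi$ has mean zero, $\mathrm E_x[\psi\sigma]=\mathrm E_x[\psi(\sigma-1)]=\alpha ax$. Separating the terms with $\sigma\le1$ gives
$$\alpha ax=axq^aM+\mathrm E_x[\psi\,(\sigma-1)_+]=axq^{a+1}\psi(1)+\mathrm E_x[\psi\,\sigma\mathbf 1_{\sigma\ge2}].$$
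We have $(\sigma-1)_+^2\le\sigma(\sigma-1)$ and $\sigma^2\mathbf 1_{\sigma\ge2}\le2\sigma(\sigma-1)$. Now apply Cauchy–Schwarz, with $\mathrm E_x[\psi^2]\le2\alpha ax$ and $\mathrm E_x[\sigma(\sigma-1)]=a(a+1)x^2$.

(iii) The function $g=\psi-S_x$ has mean zero, so $q^ag(0)$ is its covariance with $\mathbf 1_{\sigma=0}$. Since $1-q^a\le(a+1)p$,
$$g(0)^2\le\mathrm E_x[g^2]\,\frac{1-q^a}{q^a}\le(1-r)a(a+1)p^2(1+x)^a.$$
It remains to note that $g(0)=-ax(M-q)$.

(iv) Let $\mathcal W$ be the image of $\mathcal V$ under
$$\psi\mapsto\big(\psi(1,0),\dots,\psi(\kappa,0),\psi(1,1)\big).$$
As $b\to0$, part (iii) gives $\psi_b(n,0)\to0$ for every $n$. Part (ii) gives $\liminf\psi_b(1,1)\ge r/2$. Since $\mathcal W$ is a closed subspace, it contains $(0,\dots,0,1)$. Deleting the last coordinate leaves a space of dimension at most $D-1$. Rescaling rows and columns gives the claim. ∎

### D. Proof of Theorem IV.3

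The case $a<2$ follows from Theorem IV.4, which is proved independently below. Let $a\ge2$, and suppose that two-state estimators with worst-case efficiency at least $r>0$ exist along a sequence $\kappa\to\infty$. By Proposition III.2, it suffices to show that $a>2$ and $r\le1-2/a$.

*Step 1: a limiting estimating function.* Consider the map $\psi\mapsto(\psi(1,0),\psi(1,1))$ on $\mathcal V$. Its image contains $(0,1)$, as shown in Appendix C. Also $\psi_b(1,0)\ne0$ for small $b$, by Lemma IV.2(ii). The map is therefore an isomorphism onto $\mathbb R^2$.

Let $h_1,h_2$ be the preimages of $(0,1)$ and $(a,0)$. Then
$$\psi_b=\psi_b(1,1)\,h_1-bM(1,b)\,h_2.$$
Put $u_\kappa=h_1(\kappa,\cdot)$ and $w_\kappa=h_2(\kappa,\cdot)/\kappa$. For fixed $x$, Lemma IV.2(ii) gives
$$\psi_{x/\kappa}(\kappa,\cdot)=\big(c_\kappa(x)+o(1)\big)u_\kappa-\big(c_\kappa(x)+o(1)\big)x\,w_\kappa,$$
where $c_\kappa(x)=\alpha(1,x/\kappa)\in[r/2,2]$.

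The left side is bounded in $L^2(\pi_x)$. The equations for $x=1$ and $x=2$ have bounded coefficients and, for large $\kappa$, determinant bounded away from zero. Thus $u_\kappa(k)$ and $w_\kappa(k)$ are bounded for each $k$. Pass to a subsequence along which they converge pointwise to $u$ and $w$.

For each fixed $x$, take a further subsequence with $c_\kappa(x)\to c(x)\in[r/2,2]$. The left side converges pointwise, hence weakly in $L^2(\pi_x)$, to $c(x)(u-xw)$. Both conditions in (10) survive weak limits.

Set $m(x)=\mathrm E_x[(u-xw)S_x]$. The argument for Lemma IV.2(i) now gives, for every $x>0$,
$$\mathrm E_x[u]=x\mathrm E_x[w],\qquad \frac r4\le\frac{m(x)}{I(x)}\le\frac4r,\qquad \mathrm E_x[(u-xw)^2]\le\frac{m(x)^2}{rI(x)}. \tag{11}$$

Since $u-x'w\in L^2(\pi_{x'})\subset L^2(\pi_x)$ for all $x'\ge x$, both $u$ and $w$ are moderate. Differentiating the first identity in (11) gives $m(x)=\mathrm E_x[u]$. Letting $x\to0$ gives $u(0)=0$.

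Put $f(k)=u(k+1)/(k+1)$. Then $T_xf=u-x\tilde w$ for a moderate $\tilde w$ independent of $x$. We have $\mathrm E_x[w-\tilde w]=0$ for every $x$, so uniqueness of power series gives $w=\tilde w$. Thus $u-xw=T_xf$.

*Step 2: an integral inequality.* Euler's integral
$$\int_0^1\frac{t^{s-1}(1-t)}{(1+xt)^{s+2}}\,dt=\frac{(1+x)^{-s}}{s(s+1)},\qquad s>0,$$
with $s=a+k-2$, shows that for $k\ge1$
$$\int_0^1\pi_{xt}(k)\,t^{a-3}(1-t)\,dt=\frac{(1+x)^2\pi_x(k)}{(a+k-1)(a+k-2)}.$$
Apply (5) with $\varphi(k)=-1/(a+k-1)$. By absolute convergence,
$$\mathrm E_x[\varphi\,(u-xw)]=qJ(x),\qquad J(x)=\int_0^1m(xt)\,t^{a-3}(1-t)\,dt.$$
Cauchy–Schwarz and (11) yield
$$q^2J(x)^2\le\frac{m(x)^2}{rap}\,\mathrm{VAR}_x[\varphi]. \tag{12}$$

*Step 3: letting $x\to\infty$.* Suppose $a=2$. Then $\mathrm E_x[\varphi^2]=q^2\log(1+x)/p$ and $m$ is bounded, so (12) gives $J(x)=O(\sqrt{\log x})$. But $m>0$ everywhere and $m\ge r/4$ on $[1,\infty)$. Hence $J(x)\ge(r/4)(\log x-1)$, a contradiction.

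So $a>2$. By (9) and (12),
$$(a-1)(a-2)J(x)\le\sqrt{\frac{a-2}{ra}}\;m(x).$$
The left side is the mean of $m(xt)$ for $t\sim\mathrm{Beta}(a-2,2)$. By (11), $m_*=\liminf_{x\to\infty}m(x)$ is positive and finite. Apply Fatou's lemma along a sequence $x\to\infty$ with $m(x)\to m_*$. It gives $m_*\le m_*\sqrt{(a-2)/(ra)}$, that is, $r\le1-2/a$. ∎

### E. Proof of Theorem IV.4

Put $\beta=1-a/2$, so that $\theta=\beta/(2+\beta)$.

*Upper bound.* Suppose the worst-case efficiency is at least $r>0$. Lemma IV.2(iii) gives $|M|\le C_0(1+x)^{-\beta}$ with $C_0=C_0(a)\ge1$. Parts (i) and (ii) give $M\ge r/4$ whenever $x\le x_0:=r/(16(a+1))$.

Let $\rho=\lfloor\kappa^{1/(D-1)}\rfloor$ and $t=r/(17C_0)$. The $D\times D$ matrix
$$G_{ij}=t^{\,j-i}M(\rho^i,x_0\rho^{-j}),\qquad 0\le i,j<D,$$
is singular by part (iv). Its diagonal entries are at least $r/4$.

Suppose that $(x_0\rho)^{-\beta}\le t^2$. For $j>i$ we have $|G_{ij}|\le C_0t^{j-i}$. For $l=i-j>0$, since $x_0\le1$,
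$$|G_{ij}|\le C_0t^{-l}(x_0\rho^l)^{-\beta}\le C_0t^{-l}(x_0\rho)^{-\beta l}\le C_0t^l.$$
The off-diagonal absolute row sums are then at most $4C_0t<r/4$. So $G$ is strictly diagonally dominant, a contradiction.

Therefore $(x_0\rho)^\beta t^2<1$, which gives $r^{2+\beta}\lesssim\rho^{-\beta}$. Since $\rho\ge\kappa^{1/(D-1)}/2$, the bound follows.

*Lower bound.* For $X\ge1$ let $g_X(k)=(1-1/X)^k$, with $g_1=\mathbf 1_{k=0}$. We have $\mathrm E_x^{(j)}[g_X]=(1+x/X)^{-a-j}$, $g_X^2\le g_X$ and $\Delta g_X=-g_X/X$. Thus (6) gives, for every $a>0$,
$$A_x(g_X)=\frac{1+x}{(1+x/X)^{a+1}},\qquad \|g_X\|_x\lesssim\frac{1+x}{(1+x/X)^{a/2}}\le X^{a/2}(1+x)^{1-a/2}. \tag{13}$$

Now let $\rho\ge1$ be arbitrary, and consider real sample sizes $n\in[1,\rho]$. Put $r=\rho^{-\theta}$ and $Y=nr$. Then $Y\ge r$ and $rY^{\beta/2}\le1$. Define
$$c(b)=\min\{1,\ r(r/b)^{\beta/2},\ r^2/b\}=\min\{1,\ r(Y/x)^{\beta/2},\ rY/x\}.$$
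We construct positive bounded functions $f=f(n,\cdot)$ such that, for all $b$,
$$c\,A_x(f)\gtrsim r,\qquad c\,\|f\|_x^2\lesssim A_x(f). \tag{14}$$

*Case $Y\le1$.* Take $f=1+Y^{-1}\mathbf 1_{k\ge1}$. By (6),
$$A_x(f)\ge1+x/Y,\qquad \|f\|_x^2\lesssim1+x(1+x)/Y^2.$$
If $x\le Y$, then $c\ge r$ and $c\|f\|_x^2\lesssim1+r/Y\le2$. If $x\ge Y$, then $c=rY/x$, so $cA_x(f)\ge r$ and $c\|f\|_x^2/A_x(f)\lesssim r(1+x)/x\le2$. This proves (14).

*Case $Y>1$.* Take $f=Y^{-\beta/2}F$, where
$$F=Y^{-a/2}+\sum_{X\in\{1,2,4,\dots\},\ X\le Y}X^{-a/2}\big(X^{-\beta/2}+(X/Y)^{\beta/2}\big)g_X.$$
By (13) and summation of two geometric series,
$$\|F\|_x\lesssim(1+x)^\beta+(1+x)Y^{-a/2}.$$
All terms of $F$ are nonnegative, so any one of them bounds $A_x(F)$ from below. There are three ranges.

- Let $x\le1$. Then $\|F\|_x\lesssim1$, and the term $X=1$ gives $A_x(F)\gtrsim1$. Also $r\le cY^{-\beta/2}\le1$.
- Let $1\le x\le Y$. Then $\|F\|_x\lesssim x^\beta$ and $cY^{-\beta/2}=rx^{-\beta/2}$. The term with $x/2<X\le x$ gives $A_x(F)\gtrsim x^{\beta/2}+x^{3\beta/2}Y^{-\beta/2}$. Hence $cA_x(f)\gtrsim r$ and $c\|f\|_x^2/A_x(f)\lesssim rY^{\beta/2}\le1$.
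- Let $x\ge Y$. Then $\|F\|_x\lesssim xY^{-a/2}\le A_x(F)$. Also $cY^{-\beta/2}\,xY^{-a/2}=rY^{\beta/2}\in[r,1]$.

In each range (14) follows.

Finally let $d=\lfloor D/2\rfloor$ and $\rho=\kappa^{1/d}$. Partition the sample sizes into $d$ blocks, the $j$th contained in $[\rho^{j-1},\rho^j]$. Set $f_j(n,\cdot)=f(n/\rho^{j-1},\cdot)$ on that block and zero elsewhere. Set $c_j(b)=c(\rho^{j-1}b)$. Then $\sum_jf_j>0$, so Lemma III.1 applies. By (7) and (14), the efficiency is $\gtrsim r=\kappa^{-\theta/d}$. ∎

### F. Proof of Theorem IV.5: lower bounds

We apply Lemma IV.2 with $r=1-\varepsilon$. Fourier transforms are $\hat H(\xi)=\int H(y)e^{-\mathrm i\xi y}dy$.

*Case $a\ne2$.* If $a<2$, put $\gamma=(2-a)/4$ and $\kappa'=\kappa$. If $a>2$, put $\gamma=1/2$ and $\kappa'=\min\{\kappa,\varepsilon^{-1/(4a)}\}$. For small $\varepsilon$ we have $\kappa'\ge L^2$.

Let $K(y)=e^{\gamma y}/(1+e^y)$. In both cases Lemma IV.2(iii) gives
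$$|x^\gamma M(n,b)-K(\log x)|\lesssim\varepsilon^{3/8}e^{-\gamma|\log x|}\qquad\text{for }x\le\kappa'. \tag{15}$$

Put $\ell=8\pi^2/L$, which we may assume is at most $1$. Define $n_1=\lceil L\rceil$ and $n_{j+1}=\lceil e^\ell n_j\rceil$, and keep the $m$ terms not exceeding $\kappa'$. Consecutive values of $y_j=\log n_j$ differ by between $\ell$ and $2\ell$. Since $\kappa'\ge L^2$, we have $m\gtrsim L\log\kappa'$.

The matrix $G_{ij}=(n_i/n_j)^\gamma M(n_i,1/n_j)$ has rank at most $D-1$. By (15), its difference from $[K(y_i-y_j)]$ has absolute row and column sums $\lesssim\varepsilon^{3/8}/\ell$. The same bound therefore holds in operator norm.

We use the inequality of Montgomery and Vaughan [16]: if the real numbers $y_j$ are $\ell$-separated, then
$$\int_{-T}^T\Big|\sum_jv_je^{\mathrm i\xi y_j}\Big|^2d\xi\ge(2T-2\pi/\ell)\|v\|_2^2.$$
The transform $\hat K(\xi)=\pi/\sin(\pi(\gamma-\mathrm i\xi))$ has real part at least $\pi\sin(\pi\gamma)e^{-\pi|\xi|}$. Taking $T=2\pi/\ell$, we obtain for real $v$
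$$\sum_{i,j}v_iv_jK(y_i-y_j)=\frac1{2\pi}\int\operatorname{Re}\hat K(\xi)\Big|\sum_jv_je^{\mathrm i\xi y_j}\Big|^2d\xi\ge\frac{\pi\sin(\pi\gamma)\,\varepsilon^{1/4}}{\ell}\|v\|_2^2.$$
For small $\varepsilon$ this exceeds the perturbation, so $v^TGv>0$ for all $v\ne0$. Hence $D>m\gtrsim L\log\kappa'$, as claimed in (i) and (ii).

*Case $a=2$.* For small $\varepsilon$, Lemma IV.2(iii) gives $|M-q|\le1/9$. Put $m=1+\lfloor\log_8\kappa\rfloor$ and $G_{ij}=M(8^i,8^{-j})$ for $0\le i,j<m$. Then $|G_{ij}|\le2$, and $G_{ij}-G_{ji}\ge5/9$ for $i<j$.

A real matrix of rank at most $D$ with entries in $[-1,1]$ can be written as $\langle u_i,v_j\rangle$, with $\|u_i\|_2\le1$ and $\|v_j\|_2\le\sqrt D$ [17]. Hilbert's inequality [16] says that the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. Applying it to each coordinate of the factorization of $G/2$ gives
$$m\log m\lesssim\sum_{i\ne j}\frac{G_{ij}}{j-i}\le2\pi m\sqrt D.$$
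Thus $D\gtrsim(\log\log\kappa)^2$. ∎

### G. Proof of Theorem IV.5: upper bounds

By Lemma III.1, it suffices to achieve $\|f_{n,b}-q\|_x^2\le\varepsilon$ with few terms $c_j(b)f_j(n,k)$. The condition on the span is met by adding the function $1$ with coefficient zero.

*Step 1: $O(L\log\kappa)$ terms, for every $a$.* For $2^j\le n<2^{j+1}$, put $\bar n=3\cdot2^{j-1}$ and $\zeta=(\bar n-n)b/(1+\bar nb)$. Then $|\zeta|\le1/3$. Take the function, constant in $k$,
$$f_{n,b}=\frac1{1+\bar nb}\sum_{l=0}^{m-1}\zeta^l=q(1-\zeta^m).$$
It uses $m$ terms per dyadic block. Since $\|q\|_x=1$, its error is at most $3^{-m}$. Choosing $m=\lceil L\rceil$ gives the bound.

For the remaining steps let $a\ge2$. We treat positive counts and zero counts separately.

*Step 2: periodic approximation.* We use the standard balance between aliasing and truncation errors; see [18]. For an integer $P\ge1$ define
$$\Pi H(y)=\frac1P\sum_{|l|\le P^2}\hat H(2\pi l/P)\,e^{2\pi\mathrm ily/P}.$$
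Suppose $H$ is real on $\mathbb R$ and analytic on the strip $|\operatorname{Im}y|\le1$. Suppose also that $|H(y)|\le Be^{-\eta|\operatorname{Re}y-s|}$ there, with $0<\eta\le1$ and $s\in\mathbb R$. Then for real $y$,
$$|\Pi H(y)-H(y)|\le C_\eta B\,e^{-\eta P}e^{\eta|y-s|}. \tag{16}$$

Indeed, by Poisson summation the untruncated series equals $\sum_{j\in\mathbb Z}H(y+jP)$. The terms with $j\ne0$ total at most $Be^{\eta|y-s|}\sum_{j\ne0}e^{-\eta|j|P}$ in absolute value. A contour shift gives $|\hat H(\xi)|\le(2B/\eta)e^{-|\xi|}$, so the omitted frequencies contribute at most $C_\eta Be^{-2\pi P}$.

With $y=\log n+\log b$, the function $\Pi H(y)$ is a real linear combination of $2P^2+1$ sines and cosines of $\log b$. These functions do not depend on $H$ or $n$.

*Step 3: positive counts.* Put $\delta=e^{-P/72}$ and $\chi(z)=1/(1+\delta^8\cosh z)$. For $s\ge0$, writing $z=y-s$, define
$$H_s(y)=\frac{e^{s+z/4}\chi(z)}{1+e^y}.$$
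At $y=\log x$, set
$$F(s)=e^{-s-z/4}\,\Pi H_s(y),\qquad f_{n,b}(k)=F(\log k)\quad(k\ge1).$$

On the strip we have $|1+e^y|\ge\max\{1,e^{\operatorname{Re}y}\}$ and $\operatorname{Re}\cosh z\ge\frac12\cosh(\operatorname{Re}z)$. The latter implies $|\chi'|\le2|\chi|$. Hence
$$|H_s(y)|+|\partial_sH_s(y)|\lesssim\delta^{-8}e^{-|\operatorname{Re}z|/4}.$$
In particular, the Fourier coefficients are bounded uniformly in $s$. Since $e^{-s-z/4}=k^{-3/4}(nb)^{-1/4}$ at $s=\log k$, the construction uses $2P^2+1$ terms of the required form.

On the real line, $|\chi'|\le1-\chi\le\delta e^{|z|/8}$, and
$$F(s)-q=-(1-\chi(z))\,q+e^{-s-z/4}(\Pi H_s-H_s)(y).$$
The operator $\Pi$ commutes with $\partial_s$. Apply (16) with $\eta=1/8$ to $H_s$ and $\partial_sH_s$, noting that $\delta^{-8}e^{-P/8}=\delta$. This gives
$$|F(s)-q|+|F'(s)|\lesssim\delta\,B(e^s),\qquad B(k)=\max\Big\{\frac xk,\frac kx\Big\}^{1/8}\big(q+k^{-3/4}x^{-1/4}\big).$$

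Let $g(k)=F(\log k)-q$ for $k\ge1$, and $g(0)=0$. For $k\ge2$, the function $B$ varies by a bounded factor on $[k-1,k]$. The mean value theorem, together with a direct check at $k=1$, gives
$$|g(k)|+k|g(k)-g(k-1)|\lesssim\delta B(k),\qquad k\ge1.$$
Since $T_xg(k)=(k-ax)g(k)-(1+x)k\,(g(k)-g(k-1))$, we obtain $T_xg(0)=0$ and
$$|T_xg(k)|\lesssim\delta\,(k+x)B(k),\qquad k\ge1.$$

If $x\ge1$, the square of this bound is $\lesssim\delta^2\big((k/x)^{-7/4}+(k/x)^{9/4}\big)$. We have $\pi_x(k)\lesssim k^{a-1}x^{-a}$ for $k\ge1$. As $a>7/4$,
$$\sum_{1\le k\le x}(k/x)^{-7/4}\pi_x(k)\lesssim1.$$
The remaining terms are controlled by $\mathrm E_x[(\sigma/x)^3]\lesssim1$. So $\mathrm E_x[(T_xg)^2]\lesssim\delta^2$.

If $x\le1$, then $B(k)\le2k^{1/8}x^{-3/8}$. At $k=1$ we use $|T_xg(1)|=(a+1)x|g(1)|\lesssim\delta$ and $\pi_x(1)\le ax$. For $k\ge2$ we use $|T_xg(k)|^2\lesssim\delta^2k^3x^{-3/4}$ and $\mathrm E_x[\sigma^3\mathbf 1_{\sigma\ge2}]\lesssim x^2$. So $\mathrm E_x[(T_xg)^2]\lesssim\delta^2x$.

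Since $I(x)\asymp\min\{1,x\}$, in both cases $\|g\|_x\lesssim\delta$.

It remains to choose $Q(n,b)=f_{n,b}(0)$. By (13) with $X=1$,
$$\|f_{n,b}-q\|_x\lesssim\delta+|Q-q|\,(1+x)^{1-a/2}. \tag{17}$$

*Step 4: zero counts, $a>2$.* Put $\eta=\min\{1/2,(a-2)/4\}$ and $H(y)=e^{(1-\eta)y}/(1+e^y)$. Then $|H(y)|\le e^{-\eta|\operatorname{Re}y|}$ on the strip, and $q=1-x^\eta H(\log x)$. Take
$$Q=1-x^\eta\,\Pi H(\log x),$$
which uses $2P^2+2$ further terms. By (16),
$$|Q-q|\lesssim e^{-\eta P}\max\{1,x^{2\eta}\}\le e^{-\eta P}(1+x)^{a/2-1}.$$
The error in (17) is therefore at most $\sqrt\varepsilon$ for some $P\lesssim L$. This gives $D^*\lesssim L^2$ for every $\kappa$. Together with Step 1 it proves the upper bound in (ii).

*Step 5: zero counts, $a=2$.* By (17), it suffices to achieve $|Q-q|\lesssim\delta$ uniformly, with $P$ fixed large enough in terms of $\varepsilon$.

Let $\bar b$ be the projection of $b$ onto $[\delta/\kappa,1/\delta]$. Replacing $b$ by $\bar b$ changes $q$ by at most $\delta$. Put $\Lambda=\log(\kappa/\delta)$ and $y=\log(n\bar b)\in[-\Lambda,\Lambda]$. On this interval, the function
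$$H(y)=\frac1{1+e^y}-\frac1{1+e^{y+2\Lambda}}$$
is within $\delta$ of $1/(1+e^y)$.

Its transform satisfies $|\hat H(\xi)|=2\pi|\sin(\Lambda\xi)/\sinh(\pi\xi)|$. Therefore
$$Z:=\frac1{2\pi}\int|\hat H(\xi)|\,d\xi\lesssim\log\Lambda,\qquad \int|\xi\hat H(\xi)|\,d\xi\lesssim1.$$
We sample frequencies, as in [19]. If $\xi$ has density $|\hat H|/(2\pi Z)$, then $H(y)$ is the mean of $Z\cos(\xi y+\arg\hat H(\xi))$. Let $H_m$ be the average of $m$ independent copies of this random function.

By Markov's inequality, $H_m$ has Lipschitz constant $O(1)$ with probability at least $3/4$. By Hoeffding's inequality, for some $m\lesssim\delta^{-2}\log^2\Lambda\,\log(\Lambda/\delta)$, it is within $\delta$ of $H$ on a $\delta$-net of $[-\Lambda,\Lambda]$ with probability at least $3/4$. Since $H$ is $1$-Lipschitz, some realization satisfies $|H_m-H|\lesssim\delta$ on the whole interval.

Take $Q=H_m(\log n+\log\bar b)$. This uses $2m\le C_\varepsilon(\log\log\kappa)^3$ terms, each continuous in $b$, and proves the upper bound in (iii). ∎

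## References

[1] A. Coluccia and G. Notarstefano, "A Bayesian framework for distributed estimation of arrival rates in asynchronous networks," arXiv:1702.04939.

[2] D. Kempe, A. Dobra and J. Gehrke, "Gossip-based computation of aggregate information," *FOCS*, 2003.

[3] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Automatic Control*, vol. 60, 2015.

[4] Q. Liu and A. Ihler, "Distributed estimation, information loss and exponential families," arXiv:1410.2653.

[5] P. Tepavčević, D. Jakovetić and M. Savić, "One-shot distributed learning via weighted averaging with server-side information," arXiv:2611.04700.

[6] J. C. Duchi, M. I. Jordan, M. J. Wainwright and Y. Zhang, "Optimality guarantees for distributed statistical estimation," arXiv:1405.0782.

[7] J. H. Huggins, R. P. Adams and T. Broderick, "PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference," arXiv:1709.09216.

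[8] B. Ebner, A. Fischer, R. E. Gaunt, B. Picker and Y. Swan, "Stein's method of moments," arXiv:2305.19031.

[9] S. Nik and C. H. Weiß, "Generalized moment estimators based on Stein identities," arXiv:2312.14601.

[10] N. Mantel and W. Haenszel, "Statistical aspects of the analysis of data from retrospective studies of disease," *J. National Cancer Institute*, vol. 22, 1959.

[11] T. Yanagimoto, "The Mantel–Haenszel statistics for the extended odds ratio in the negative binomial distribution," *J. Japan Statistical Society*, vol. 22, pp. 7–17, 1992.

[12] J. B. S. Haldane, "On a method of estimating frequencies," *Biometrika*, vol. 33, 1945.

[13] P. W. Mikulski and P. J. Smith, "A variance bound for unbiased estimation in inverse sampling," *Biometrika*, vol. 63, 1976.

[14] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Analysis and Applications*, vol. 38, 2017.

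[15] N. Alon, T. Lee, A. Shraibman and S. Vempala, "The approximate rank of a matrix and its algorithmic applications," *STOC*, 2013.

[16] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Mathematical Society* (2), vol. 8, pp. 73–82, 1974.

[17] N. Linial, S. Mendelson, G. Schechtman and A. Shraibman, "Complexity measures of sign matrices," *Combinatorica*, vol. 27, 2007.

[18] L. N. Trefethen and J. A. C. Weideman, "The exponentially convergent trapezoidal rule," *SIAM Review*, vol. 56, 2014.

[19] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *NIPS*, 2007.
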